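# Theory Recovery in Polynomial Time: The Exponent Three Halves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logic program that has lost $k$ bits of information can be recovered from $m$ examples with expected error about $k/m$, by a search exponential in $k$. This paper asks what can be done in polynomial time. We consider deterministic chain programs, or equivalently partial finite automata. The learner may query the observable predicate, but the number of queries may grow only polylogarithmically with the size of the program. We give a polynomial-time learner with expected error $\tilde O(k^{3/2}/m)$ for every program and every distribution of examples. Assuming that planted Label Cover is hard, the exponent $3/2$ is optimal, whatever form the hypothesis takes. A variant of the learner identifies the target language exactly. Under a standard cryptographic assumption, no such learner exists once a binary function symbol is allowed.

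## 1 Introduction

Parson, Khan and Muggleton [16] studied *theory recovery*, in which clauses are removed from a logic program and the program must be repaired from examples of one observable predicate. For a Bayesian learner lacking $k$ bits of background knowledge, they bounded the expected error after $m$ examples by

$$\frac{1.51+2\ln m+k\ln 2}{m}.$$

The bound charges the learner only for what is missing, however large the surviving program is. Its proof, however, uses a search over about $2^k m$ hypotheses. The search is hard to avoid because one example may need many missing clauses at once, and the predicates that they define are never observed.

We determine the polynomial-time counterpart of this bound for deterministic chain programs. This class contains the programs used in the experiments of [16], and it allows arbitrary recursion. Random examples alone do not suffice, since learning automata from them is cryptographically hard [11]. We therefore allow membership queries, but keep their number polylogarithmic in the size of the program.

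Suppose that $c$ clauses are missing, so that $k$ is $c$ times a logarithm. We prove the following.

- Expected error $\tilde O(c^{3/2}/m)$ is attainable in polynomial time. The size of the program and the length of the examples enter this bound only through logarithms.
- The target language can be identified exactly from $\tilde O(\ell c^{3/2})$ counterexamples of length at most $\ell$.
- If planted Label Cover is hard, then $c^{3/2-\eta}$ examples may leave such a learner no better than chance, for any $\eta>0$.
- If there are pseudorandom functions in $\mathrm{NC}^1$, then the number of labels cannot be made polylogarithmic in $\ell$, and the results do not extend to trees.

Angluin's algorithm [1] learns an automaton from scratch with a number of queries polynomial in its size. Adaptive automata learning [9, 12] and learning with advice [6] exploit prior knowledge, often with large savings in practice. The general query bound in [12] nevertheless grows at least quadratically with the number of states. Theory revision with queries [8] asks for a cost polynomial in the number of changes and polylogarithmic in the size of the theory, and achieves this for classes of propositional formulas. To our knowledge, the bounds below are the first of this kind for completing an arbitrary partial automaton in polynomial time.

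Gaps between statistical and computational sample sizes are known for other classes [5, 18], and an exponent $3/2$ also arises in matrix prediction [10]. Our proofs borrow observation tables [1], Winnow and the halving argument [13], reweighting for hitting sets [3], sample compression [7], and Shapiro's idea of tracing an error to a single faulty step [19].

Section 2 gives the model, the main lemma and the upper bounds. Section 3 gives the lower bounds, and Section 4 concludes. Appendix A describes the algorithm, Appendices B and C prove the upper bounds, and Appendix D gives evidence for the Label Cover assumption.

## 2 A Polynomial-Time Error Bound

Subsection 2.1 fixes the model and recalls the bound that holds when time is unlimited. Subsection 2.2 restricts the learner and derives the new bounds. Logarithms written $\log$ are to base 2.

### 2.1 Unlimited Time

**The Model.** Let $Q$ be a set of unary predicates, containing an observable predicate $q_0$ and a predicate $\top$. Let $\Sigma$ be a set of unary function symbols, and let $n=\max(|Q|,|\Sigma|,2)$. A *chain program* consists of the fact $\top(\mathit{nil})$ and clauses

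$$p(a(X))\leftarrow p'(X),\qquad\text{written } p\xrightarrow{a}p'.$$

Other facts are expressed by a final letter leading to $\top$. The program is *deterministic* if it has at most one clause for each pair $(p,a)$. Ground terms are words over $\Sigma$, and $\lambda$ denotes the empty word. A deterministic chain program is thus a partial deterministic automaton, with initial state $q_0$ and accepting state $\top$.

The target is a deterministic chain program $T=B\cup P$. The background $B$ is known. The set $P$ of missing clauses is unknown, and $|P|\le c$, where $1\le c\le n^2$. We write $L(w)=1$ if $T\models q_0(w)$ and $L(w)=0$ otherwise. Measured as in [16], the missing information is at most

$$k=c\log(|\Sigma|\,|Q|^2).$$

The learner receives $Q,\Sigma,B,c,\ell$ and $m$ examples $(w,L(w))$. The words are drawn independently from an unknown distribution $D$ on words of length at most $\ell$, where $\ell\ge1$. The error of a hypothesis $H$ is $D\{w:H(w)\ne L(w)\}$. Its expectation over the sample and the learner's coins is $EE(m)$.

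**Expected Error.** The following standard Occam bound is the form that the result of [16] takes in this model.

**Theorem 1.** *A learner that adds at most $c$ clauses to $B$, consistently with the sample, has*

$$EE(m)\le\frac{1+(k+1)\ln 2}{m}.$$

*Proof.* There are at most $2^{k+1}$ completions. The error therefore exceeds $\epsilon$ with probability at most $\min(1,2^{k+1}e^{-\epsilon m})$. Integrate over $\epsilon$. ∎

### 2.2 Polynomial Time

**The Modified Model.** The learner may now ask for $L(w)$ for any word $w$. It cannot query any other predicate. Its hypothesis may be any procedure that runs in polynomial time and makes no queries. We call the learner *frugal* if its running time is polynomial in $n,m,\ell$ and its number of queries is polynomial in $m,c,\ell,\log n$.

Let $q(u)$ be the predicate reached by running $T$ from $q_0$ on the word $u$. If this run fails, put $q(u)=\bot$. Otherwise call $u$ *live*. The function $\tau\mapsto L(u\tau)$ depends only on $q(u)$.

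A *gap* is a pair $h=(p,a)$ for which $B$ has no clause. It is *filled* if $P$ contains a clause $p\xrightarrow{a}q_h$. For an unfilled gap put $q_h=\bot$.

The *$B$-run* from $s\in Q$ on a word $w$ follows the clauses of $B$. It either reads all of $w$ or is *blocked* at a gap. In the second case $w=z\tau$, where the *head* $z$ ends with the letter that could not be read, and $\tau$ is the *tail*. Since $T$ is deterministic,

$$\text{if }u\text{ is live and the }B\text{-run from }q(u)\text{ is blocked at }h\text{ with head }z,\text{ then }q(uz)=q_h.\tag{1}$$

So what has been learned about a gap along one route holds along every other route to it. The learner does not know $q(u)$, and so cannot tell which routes meet. It learns this by a weighted vote.

**Voting by Analogy.** We keep a set $\Omega$ of at most $g$ words, called *roots*, where $g\ge c$. Roots may be added over time. Each root has a list of words called its *records*, initially empty.

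An *analogy* at a root $u$ is a triple $(s,u',s')\in Q\times\Omega\times Q$. It stands for the guess that $q(u)=s$ and $q(u')=s'$. Every analogy at every root has its own weight, initially $1/(n^2g)$.

We are also given an *estimator* $\operatorname{est}(a,\tau)\in\{0,1\}$, which is a guess at $L(a\tau)$ for words $a,\tau$. It may change over time, but it must depend on $a$ only through $q(a)$.

A *question* is a triple of words $(u,v,y)$ with $u\in\Omega$ and $y\neq\lambda$. Its answer is $L(uvy)$. The analogy $(s,u',s')$ at $u$ *fires* on this question in either of two cases.

1. The $B$-run from $s$ reads all of $vy$ and ends in $\top$.
2. That run is blocked at a gap $h$, with a tail $\tau$ shorter than $y$; the $B$-run from $s'$ on some record of $u'$ is also blocked at $h$; and $\operatorname{est}(u'z',\tau)=1$, where $z'$ is the head of the first such record.

The *prediction* is 1 exactly when the analogies that fire have total weight at least 1.

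A *round* is played on a question whose prediction is wrong. If the answer is 1, the round is *positive* and the firing weights are doubled. Otherwise it is *negative* and they are halved. In both cases $vy$ is then appended to the records of $u$.

Two kinds of round are exceptional. Suppose that $u$ is live and that the $B$-run from $q(u)$ on $vy$ is blocked, with head $z$ and tail $\tau$. The round is

- *early* if it is positive and $|\tau|\ge|y|$;
- *misled* if $|\tau|<|y|$ and $\operatorname{est}(uz,\tau)\ne L(uvy)$.

All other rounds are *ordinary*.

**Lemma 1.** *Let $\Lambda=\log(2n^2g)$. A sequence of rounds with $R_+$ positive exceptional rounds and $R_-$ negative exceptional rounds has length at most*

$$14g\sqrt c\,\Lambda+6\sqrt c\,R_-+3R_+ .$$

*Proof.* Let $r=\lceil g/\sqrt c\rceil$. For live roots $u,u'$, call the analogy $(q(u),u',q(u'))$ at $u$ *correct*. Give it importance 1 if $u'=u$, and $1/r$ otherwise. The total importance at one root is at most $1+g/r\le2\sqrt c$. Define

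$$\Psi=\sum_{\text{correct analogies}}\text{importance}\times\log(n^2g\times\text{weight}).$$

Each term is zero when its analogy is introduced. A weight is doubled only when it is below 1, so $\Psi\le2g\sqrt c\,\Lambda$ at all times.

Consider first a negative round. No correct analogy fires by case 1, since the answer would then be 1. If one fires by case 2, then $q(u'z')=q(uz)$ by (1). Hence $\operatorname{est}(uz,\tau)=1$ and the round is misled. So $\Psi$ decreases only in the $R_-$ negative exceptional rounds, and by at most $2\sqrt c$ in each.

Now consider an ordinary positive round. Its root $u$ is live. If the $B$-run from $q(u)$ is not blocked, it ends in $\top$. Then every correct analogy at $u$ fires, and $\Psi$ rises by at least 1.

Otherwise the run is blocked at a filled gap $h$, with $|\tau|<|y|$ and $\operatorname{est}(uz,\tau)=1$. Say that a live root $u'$ *knows* $h$ if the $B$-run from $q(u')$ on one of its records is blocked at $h$. By (1), the correct analogy from $u$ to $u'$ fires whenever $u'$ knows $h$. So $\Psi$ rises by at least 1 if $u$ itself knows $h$, or if at least $r$ roots do. In the remaining case, fewer than $r$ roots know $h$ and the round adds $u$ to their number. Over all filled gaps, this case occurs at most $cr\le2g\sqrt c$ times.

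The number $R$ of positive rounds therefore satisfies

$$R\le2g\sqrt c\,\Lambda+2\sqrt c\,R_-+2g\sqrt c+R_+ .$$

The initial weights sum to at most $g$. A positive round adds less than 1 to the total weight, and a negative round removes at least $1/2$. So there are at most $2(g+R)$ negative rounds, and at most $3R+2g$ rounds in all. ∎

The choice of $r$ explains the exponent. We shall have $g=\tilde O(c)$. Each of the $c$ filled gaps is met from about $\sqrt c$ roots, one mistake at a time. After that, each mistake at the gap promotes about $\sqrt c$ of the roughly $c^2$ correct analogies at once. Both costs are about $c^{3/2}$.

**Expected Error.** To apply the lemma we need an estimator that can be evaluated without queries, and a set of $\tilde O(c)$ roots for which few rounds are exceptional. Appendix A constructs both.

**Theorem 2.** *There is a randomised frugal learner such that, for every deterministic chain program with at most $c$ missing clauses and every distribution $D$,*

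$$EE(m)=O\!\left(\frac{c^{3/2}\log^3(2nm\ell)}{m}\right).\tag{2}$$

*In particular, $EE(m)=\tilde O(k^{3/2}/m)$.*

*Proof.* See Appendix B.

The same lemma gives exact identification. Here the learner proposes hypotheses, and a teacher either accepts one or returns a counterexample of its own choice.

**Theorem 3.** *Suppose that counterexamples have length at most $\ell$. There is a randomised learner that identifies $L$ in expected time polynomial in $n$ and $\ell$. In expectation it uses $O(\ell c^{3/2}\log(n\ell))$ counterexamples and $O(\ell^4c^3\log^2(n\ell))$ membership queries.*

*Proof.* See Appendix C.

## 3 Lower Bounds

Theorems 2 and 3 are unconditional. The lower bounds concern running time, and they rest on complexity assumptions. They apply to hypotheses of any form.

### 3.1 The Label Cover Domain

Fix $\alpha\in(0,1/2)$ and positive integers $\beta,\gamma$. For a size parameter $\nu$, put $N=\nu^\beta$ and $A=\nu^\gamma$. Draw a bipartite graph $E\subseteq[\nu]\times[\nu]$ by including each edge independently with probability $\nu^{\alpha-1}$.

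In a *random instance*, each edge $ij$ carries an independent uniformly random map $\pi_{ij}:[A]\to\mathbb Z_N$. A *planted instance* is obtained from a random one by drawing uniform labels $s_i\in[A]$ and $b_j\in\mathbb Z_N$, and resetting $\pi_{ij}(s_i)=b_j$ on every edge.

**Assumption 1.** *For every $\alpha\in(0,1/2)$ and every $\beta$ there is a $\gamma$ such that every randomised polynomial-time algorithm has advantage $o(1)$ in distinguishing random from planted instances.*

This is a version, for large left alphabets, of the proposal of Chlamtáč, Manurangsi, Moshkovitz and Vijayaraghavan [4] that Label Cover becomes hard where local tests on random instances fail. Appendix D proves that all low-degree tests fail in this range.

Given an instance, draw an independent uniform *shift* $x_{ij}\in\mathbb Z_N$ for each edge. The letters are the numbers $i\in[\nu]$, the pairs $(j,x)\in[\nu]\times\mathbb Z_N$, and an end marker $\dashv$. The predicates are $q_0$, $\top$, the $p_{i,s}$ for $s\in[A]$, and the $r_{j,b}$ for $b\in\mathbb Z_N$. The background $B$ has the clauses

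$$p_{i,s}\xrightarrow{(j,x)}r_{j,\;\pi_{ij}(s)+x-x_{ij}}\qquad(ij\in E,\ s\in[A],\ x\in\mathbb Z_N).$$

For a planted instance, take as missing the $c=2\nu$ clauses

$$q_0\xrightarrow{i}p_{i,s_i},\qquad r_{j,b_j}\xrightarrow{\dashv}\top .$$

The completed program is deterministic, and its language is

$$L^*=\{\,i\,(j,x_{ij})\dashv\ :\ ij\in E\,\}.$$

The distribution $D$ picks a uniform edge $ij$ and returns $i\,(j,x)\dashv$. With probability $1/2$ it takes $x=x_{ij}$, and otherwise it takes $x$ uniformly. Note that $B$, $L^*$ and $D$ can be constructed from any instance, without knowing any planted labels.

### 3.2 Theoretical Results for the Domain

**Theorem 4.** *Suppose that Assumption 1 holds, and let $0<\eta<1/2$. For every frugal learner there is a sequence of recovery problems with $c\to\infty$, $\ell=3$ and $n\le c^{O(1)}$ on which*

$$EE\bigl(\lfloor c^{3/2-\eta}\rfloor\bigr)\ge\tfrac12-o(1).$$

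*Proof.* Let $m=\lfloor c^{3/2-\eta}\rfloor$ and $\alpha=(1-\eta)/2$. By frugality there is an integer $a$ such that, whenever $n$ is polynomial in $c$, the learner makes at most $c^a$ queries for large $c$. Take $\beta=a+1$, and take $\gamma$ from Assumption 1.

Consider the following test on an instance. Construct $B$, $L^*$ and $D$. Run the learner, answering examples and queries according to $L^*$. Then evaluate its hypothesis on one fresh example, and report whether it is wrong. If the learner or its hypothesis exceeds its time or query bound, predict 0. The test takes polynomial time.

Suppose that the instance is random. The program $B$ depends only on $E$ and the maps $\pi_{ij}-x_{ij}$, and these maps are independent of the shifts. So, given $B$, the shifts are independent and uniform.

Let $ij$ be the edge of the fresh example. With high probability $|E|=\Theta(\nu^{3/2-\eta/2})$, so with probability $1-o(1)$ no training example uses $ij$. Condition on this event, and on $ij$, $B$, the other shifts, the training sample and the learner's coins. Then $x_{ij}$ is still uniform.

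Modify the run by answering 0 to every query of the form $i\,(j,x)\dashv$. The modified run does not depend on $x_{ij}$. It differs from the real run only if it asks about $x=x_{ij}$, which has probability at most $c^a/N=o(1)$. Suppose that its hypothesis accepts a fraction $\theta$ of the $N$ words of this form. It is then wrong on the fresh example with probability at least

$$\tfrac12(1-\theta)+\tfrac12\left(\theta-\tfrac1N\right)=\tfrac12-\tfrac1{2N}.$$

So on random instances the test reports an error with probability at least $1/2-o(1)$. By Assumption 1 the same holds on planted instances. There this probability is an average of $EE(m)$ over valid recovery problems. For each $\nu$, choose a problem on which $EE(m)$ is at least the average. ∎

These problems have $k=O(c\log c)$, so the learner of Theorem 1 has error $o(1)$ on the same samples. By contrast, no frugal learner satisfies (2) with a smaller exponent, whether the bound is written in terms of $c$ or of $k$.

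### 3.3 Long Words and Branching Clauses

The error in (2) depends only logarithmically on $\ell$, but the number of queries is polynomial in $\ell$. We show that the latter dependence is needed, and that the restriction to chains is needed too.

A *deterministic tree program* has facts $p(a)$ for constants $a$, and clauses $p(f(X,Y))\leftarrow p'(X),p''(Y)$ for a single binary symbol $f$. It has at most one fact for each constant and at most one clause for each pair $(p',p'')$. For such programs, $\ell$ bounds the size of a term. They are tree automata, which can be learned from scratch in polynomial time with queries and counterexamples [17].

We assume that there is a pseudorandom function computable by uniform $\mathrm{NC}^1$ circuits. This follows, for example, from the decisional Diffie–Hellman assumption [15].

**Theorem 5.** *Under this assumption, for every constant $a$, no polynomial-time learner guarantees $EE\le1/4$*

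*(i) for deterministic chain programs, using $(c\log(n\ell))^a$ examples and queries in total; or*

*(ii) for deterministic tree programs, using $(c\ell\log n)^a$ examples and queries in total.*

*Proof.* Let $F_\omega(x)\in\{0,1\}$ be the pseudorandom function, with a uniform key $\omega\in\{0,1\}^\kappa$. By Barrington's theorem [2] it is computed by a width-five branching program of length $d=\mathrm{poly}(\kappa)$. That is, there are registers $\sigma_i\in[5]$ with

$$\sigma_0=1,\qquad\sigma_i=\varphi_i(\sigma_{i-1},x,\omega_{j(i)}),\qquad F_\omega(x)=1\iff\sigma_d\neq1,$$

where $\varphi_i$ and $j(i)$ are efficiently computable. Restrict $x$ to $[W]$, where $W$ is a fixed power of $\kappa$. In both constructions below, the power can be chosen so large that the learner's budget is $o(W)$.

It suffices to construct problems in which $B$ is independent of $\omega$, the distribution is uniform on terms $w_x$ labelled $F_\omega(x)$, and all other queries can be answered 0. The whole experiment can then be simulated with an oracle for $F_\omega$. With a truly random function in its place, the learner sees $o(W)$ of $W$ independent labels and has error at least $1/2-o(1)$. By pseudorandomness the same holds for $F_\omega$.

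(i) Put $t_0=0$ and $t_d=(d+1)W$. For $0<i<d$, draw $t_i$ independently and uniformly from $\{iW+1,\dots,(i+1)W\}$. The alphabet is $[W]\cup\{\#,\dashv\}$. There are predicates $G_{i,\sigma}$, with $q_0=G_{0,1}$.

For each $i\in[d]$, $\sigma\in[5]$, $\xi\in\{0,1\}$ and $t\in[2W]$, the background has a predicate $p_{i,\sigma,\xi,t}$. For each $x\in[W]$, a separate chain of clauses leads from it to $G_{i,\varphi_i(\sigma,x,\xi)}$, reading $x(\#x)^{t-1}$. The background also has $G_{d,\sigma}\xrightarrow{\dashv}\top$ for $\sigma\ne1$. The $c=5d$ missing clauses are

$$G_{i-1,\sigma}\xrightarrow{\#}p_{i,\ \sigma,\ \omega_{j(i)},\ t_i-t_{i-1}} .$$

The word $w_x=(\#x)^{t_d}\dashv$ has label $F_\omega(x)$. Any other accepted word has the form $\#x_1\cdots\#x_{t_d}\dashv$, and its first index $t$ with $x_t\neq x_{t+1}$ is one of the $t_i$. If every query other than the $w_x$ is answered 0, the run is independent of the $t_i$. Each such answer is then wrong with probability at most $1/W$. So this run agrees with the real one with probability $1-o(1)$.

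(ii) The constants are the elements of $[W]$ and $\mathit{key}_1,\dots,\mathit{key}_\kappa$. The background has the facts $p_{x,0,1}(x)$ and the clauses

$$p_{x,i,\varphi_i(\sigma,x,\xi)}(f(X,Y))\leftarrow p_{x,i-1,\sigma}(X),\ \mathit{bit}_{j(i),\xi}(Y).$$

Every $p_{x,d,\sigma}$ with $\sigma\ne1$ is identified with $q_0$. The $c=\kappa$ missing facts are $\mathit{bit}_{j,\omega_j}(\mathit{key}_j)$. The only terms that can satisfy $q_0$ are

$$w_x=f(\cdots f(x,\mathit{key}_{j(1)})\cdots,\mathit{key}_{j(d)}).$$

These have size $2d+1$ and label $F_\omega(x)$. ∎

## 4 Conclusions

For deterministic chain programs, the principle behind the bound of [16] holds in polynomial time once membership queries are allowed. The error is governed by the missing information, and the size of the surviving program enters only through logarithms. The rate, however, changes from $k/m$ to $\tilde O(k^{3/2}/m)$, and under Assumption 1 no frugal learner achieves a smaller exponent.

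The upper bounds rest on the fact that a chain program forgets its history when it uses a missing clause. A clause with two body literals can carry information past a missing fact, and Theorem 5 shows that this defeats the principle.

Two questions remain. Our hypotheses are recursive weighted votes over runs of the background program, and we do not know whether a frugal learner can reach the same rate while returning a definite program. We also do not know whether the factor $\ell$ can be removed from the number of counterexamples in Theorem 3.

## A The Recovery Algorithm

Let $Y$ be the set of all suffixes of sample words, including $\lambda$. Write $x\equiv x'$ if $L(xy)=L(x'y)$ for every $y\in Y$. This relation is decided by membership queries.

Let $J$ be the least positive integer with $J\ge20c\log(2+4J\ell)$, and put

$$K=1+2J\ell,\qquad g=2J+1+\lceil100c\ln(K(\ell+1))\rceil,$$

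$$\Lambda=\log(2n^2g),\qquad\Lambda'=\log(2gK(\ell+1)),\qquad M=\lceil28g\sqrt c\,\Lambda+24c^{3/2}\Lambda'\rceil .$$

A *trial* maintains a prefix-closed pool $X$ of words and a subset $\Omega_0\subseteq X$ of permanent roots. Both start as $\{\lambda\}$. Each $x\in X$ has a *mass* $\mu(x)$, which is 1 when $x$ enters the pool. The trial makes up to $J$ *attempts*, each consisting of the following steps.

**Step 1: choose roots.** For $x\in X$ and $0\le i\le\ell$, let

$$S(x,i)=\{u\in X:\ uv\equiv x\text{ for some suffix }v\text{ of }x\text{ with }|v|<i\}.$$

Call this set *heavy* if its mass is at least $\mu(X)/(100c)$. Start with $\Omega=\Omega_0$. While some heavy set is disjoint from $\Omega$, add to $\Omega$ a word of $X$ that lies in as many such sets as possible.

**Step 2: choose proxies.** For each $x\in X$, choose a root $u$ and a suffix $v$ of $x$ with $uv\equiv x$, taking $|v|$ as small as possible. The pair $(u,v)$ is the *proxy* of $x$. For $x=\lambda$ choose $(\lambda,\lambda)$.

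**Step 3: vote.** An *expert* is any pair $e=(u,v)$ in which $u\in\Omega$ and $v$ is a suffix, of length at most $\ell$, of a word in $X$. We define values $H(e,y)$ in order of increasing $|y|$, beginning with $H(e,\lambda)=L(uv)$.

Start the vote of Subsection 2.2 with fresh weights and records, and with an empty set $Z$ of tests. The *committee* of a word $a$ is

$$C(a)=\{e:\ H(e,\tau)=L(a\tau)\text{ for all }\tau\in Z\}.$$

Set $\operatorname{est}(a,\tau)=1$ exactly when more than half of the experts in $C(a)$ have $H(e,\tau)=1$. An empty committee gives 0. This estimator depends on $a$ only through $q(a)$.

Run the following stage for $t=1,\dots,\ell$, carrying weights, records and tests from one stage to the next.

- While there are a proxy $(u,v)$ and a word $y\in Y$ of length $t$ for which the prediction on $(u,v,y)$ is wrong, play a round on that question. Then add all proper suffixes of $y$ to $Z$.
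- When none remains, define $H((u,v),y)$ to be the current prediction on $(u,v,y)$, for every expert and every word $y$ of length $t$. This definition is stored as a copy of the weights, the records, and the committees $C(u'z')$ for prefixes $z'$ of records of roots $u'$. It is never changed afterwards.

Stage $t$ consults $H$ only on words shorter than $t$, so the definition is well founded.

The attempt is *abandoned* as soon as it has played $M$ rounds. If it completes all stages, the learner outputs $w\mapsto H((\lambda,\lambda),w)$ and stops. Words longer than $\ell$ are given the value 0.

**Step 4: revise the pool.** If the attempt was abandoned, choose one of its $M$ rounds uniformly at random. Let its question be $(u,v,y)$, and let $x$ be a word with proxy $(u,v)$. Double the mass of every word in $S(x,|v|)$. Then add all prefixes of $uvy$ to $X$, and add $u$ and $uv$ to $\Omega_0$.

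The learner runs up to $\lceil\log(2m)\rceil$ independent trials. If all of their attempts are abandoned, it outputs the constant 0.

## B Proof of Theorem 2

**Lemma 2.** *Throughout a trial, $|X|\le K$ and $|\Omega|\le g$. Every $x\in X$ has a proxy $(u,v)$ with $|v|\le\ell$, and the set $S(x,|v|)$ is not heavy.*

*Proof.* We show by induction that every $x\in X$ is a word of $\Omega_0$ followed by at most $\ell$ letters. This holds initially. Whenever it holds, proxies exist and have $|v|\le\ell$. Since $u$ and its prefixes are already in $X$, Step 4 then adds at most $2\ell$ words. Each of them extends $u$ or $uv$ by at most $\ell$ letters, which completes the induction. It follows that $|X|\le K$ and $|\Omega_0|\le2J+1$.

In Step 1, a word drawn in proportion to its mass lies in each heavy set with probability at least $1/(100c)$. So each greedy choice meets at least that fraction of the remaining heavy sets. There are at most $K(\ell+1)$ sets, and hence at most $\lceil100c\ln(K(\ell+1))\rceil$ choices. Thus $|\Omega|\le g$.

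Finally, $S(x,|v|)$ is disjoint from $\Omega$ by the minimality of $|v|$, so it is not heavy. ∎

In particular, every proxy is an expert. The stopping rule of each stage gives the following invariant. If $e$ is the proxy of $x$, then

$$H(e,y)=L(xy)\quad\text{for every }y\in Y\text{ on which }H\text{ has been defined.}\tag{3}$$

A completed attempt is therefore consistent with the sample.

Call a round *informative* if it is early, or if it is misled and the committee $C(uz)$ is empty. Here $z$ is the head in the definition of a misled round. Informative rounds are positive, so their gaps are filled.

**Lemma 3.** *An abandoned attempt has at least $M/6$ informative rounds.*

*Proof.* Consider a misled round with a nonempty committee $C(uz)$. At least half of its members are wrong about $L(uz\tau)$, where $\tau$ is the tail. This tail is a proper suffix of $y$, so it enters $Z$ and the committee loses at least half of its members.

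By (1), $C(uz)$ depends only on $q_h$, which takes at most $c+1$ values. Committees never grow, and there are at most $gK(\ell+1)$ experts. So there are at most $(c+1)\Lambda'\le2c\Lambda'$ such rounds.

All other exceptional rounds are informative. If there are $I$ of them, Lemma 1 gives

$$M\le14g\sqrt c\,\Lambda+12c^{3/2}\Lambda'+3I\le M/2+3I.\qquad∎$$

**Lemma 4.** *For every sample, a trial abandons all $J$ attempts with probability at most $1/2$.*

*Proof.* The *witness* $x_h$ of a filled gap $h$ is the first word $x$ to enter $X$ with $q(x)=q_h$, if there is one. Put

$$\Phi=\sum_{h\text{ with a witness}}\bigl(1+\log\mu(x_h)\bigr).$$

This quantity is nonnegative and never decreases. We claim that it rises by at least 1 whenever Step 4 selects an informative round. Let the round have question $(u,v,y)$, gap $h$ and head $z$, and let $x$ be the word chosen in Step 4.

If $h$ has no witness, it gains one, because $uz$ enters $X$ and $q(uz)=q_h$.

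Suppose that $h$ already has a witness. Since $Z\subseteq Y$, invariant (3) puts the proxy of $x_h$ in $C(uz)$. This committee is not empty, so the round is early. Hence $v=zv'$ with $|v'|<|v|$. As $q(x_h)=q(uz)$, we have

$$x_hv'\equiv uzv'=uv\equiv x.$$

The word $v'$ is a suffix of $x$, so $x_h\in S(x,|v|)$ and its mass is doubled. This proves the claim.

By Lemma 3, each abandoned attempt therefore raises $\Phi$ by at least $1/6$ in conditional expectation.

By Lemma 2, only sets that are not heavy are doubled. So $\mu(X)\le K(1+1/(100c))^J$ throughout, and

$$\Phi\le c\log(2K)+\frac{J\log e}{100}\le\frac J{20}+\frac J{50}<\frac J{12}.$$

The expected number of abandoned attempts is thus at most $J/2$. Markov's inequality completes the proof. ∎

**Time and queries.** In one attempt, Steps 1 and 2, the values $H(e,\lambda)$ and the answers to questions use only labels $L(uvy)$. Here $u\in X$, $y\in Y$, and $v$ is one of at most $K(\ell+1)$ suffixes. There are at most $K^2(\ell+1)(m\ell+1)$ such labels.

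The algorithm needs committees only for the at most $2\ell M$ words $u'z'$ obtained from nonempty prefixes of records, and $|Z|\le\ell M$. This costs at most $2\ell^2M^2$ further queries. All these numbers, and the number of attempts, are polynomial in $m,c,\ell,\log n$.

There are at most $n^2g^2$ analogies, so all steps take polynomial time. To evaluate the output on $w$, compute $H(e,y)$ for every expert $e$ and every suffix $y$ of $w$, shortest first, from the stored copies. This takes polynomial time and no queries. The learner is therefore frugal.

**Error.** By Lemma 4, some attempt is completed with probability at least $1-1/m$.

Fix $B$, $T$ and the parameters. The output of a completed attempt is determined by

- the at most $J$ questions selected in Step 4, which determine $X$;
- the subset $\Omega$ of $X$; and
- the questions of the attempt's rounds, in order.

Indeed, $X$ and $\Omega$ determine the experts, the length of $y$ determines the stage of a round, and all labels are determined by $T$. Step 3 can thus be replayed without knowing $Y$ or the proxies.

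A question is specified by one sample word and $O(\log(K\ell))$ bits. So the output is a fixed function of a sequence of $d=J+M$ sample words and a string of $b=O((d+g)\log(K\ell))$ bits.

Suppose that $m\ge2d$. For each fixed choice of $d$ sample positions and $b$ bits, the resulting hypothesis is independent of the other examples, of which there are at least $m/2$. By a union bound, the probability that some such hypothesis is consistent with the sample and has error above $\epsilon$ is at most $m^d2^be^{-\epsilon m/2}$. Truncating this bound at 1 and integrating gives

$$EE(m)\le\frac{2(d\ln m+b\ln2+1)+1}{m}.$$

If $m<2d$, then trivially $EE(m)\le2d/m$.

Finally, put $\rho=\log(2nm\ell)$. Since $c\le n^2$, we have $J,g=O(c\rho)$ and $\Lambda,\Lambda',\log(K\ell)=O(\rho)$. Hence $d=O(c^{3/2}\rho^2)$ and $b=O(c^{3/2}\rho^3)$, which gives (2). ∎

## C Proof of Theorem 3

Put $g=1+12c\ell$, $\Lambda=\log(2n^2g)$ and $b=\lceil13g\Lambda/(3\sqrt c)\rceil$. The learner runs the vote of Subsection 2.2 with a prefix-closed set of roots, initially $\{\lambda\}$, and a set $Z$ of tests, initially empty. Every question has $v=\lambda$, so no round is early.

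The *match* $\bar a$ of a word $a$ is the first root with $L(\bar a\tau)=L(a\tau)$ for all $\tau\in Z$. Let $\operatorname{est}(a,\tau)=L(\bar a\tau)$, or 0 if $a$ has no match. This depends on $a$ only through $q(a)$.

For each root $u$, put $H(u,\lambda)=L(u)$. For $y\ne\lambda$, let $H(u,y)$ be the prediction on $(u,\lambda,y)$, computed with $H(\bar a,\tau)$ in place of $L(\bar a\tau)$. The learner proposes $H(\lambda,\cdot)$. Once the matches arising from records are stored, this hypothesis can be evaluated in polynomial time without queries.

Given a counterexample $w$, the learner asks for $L(uy)$ for all roots $u$ and all suffixes $y$ of $w$. It chooses a pair with $H(u,y)\neq L(uy)$ and $y$ as short as possible. Then $y\neq\lambda$, and $H$ is right on every shorter suffix. So $H(u,y)$ is also the prediction made with $\operatorname{est}$, and the learner plays a round on $(u,\lambda,y)$. It then adds all proper suffixes of $y$ to $Z$.

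Rounds are grouped into blocks of $b$. At the end of each block, the learner selects one of its rounds uniformly and makes every prefix of the corresponding $uy$ a root. This adds at most $\ell$ roots. After $12c$ blocks the learner starts again from the beginning, so there are never more than $g$ roots.

Consider a misled round in which $uz$ has a match. Its tail separates two values of $q$ that $Z$ did not separate before. These values come from the roots and the $q_h$, of which there are at most $g+c+1$ in all. So there are at most $g+c\le2g$ such rounds.

Call the other misled rounds *unmatched*. They are positive, so their gaps are filled. If all $12c$ blocks are completed and $I$ rounds are unmatched, Lemma 1 gives

$$12cb\le26g\sqrt c\,\Lambda+3I\le6cb+3I.$$

Hence $I\ge2cb$.

In an unmatched round at a gap $h$, no root $u'$ has $q(u')=q_h$. The roots do not change within a block, so selecting this round creates the first such root. An unmatched round can therefore be selected at most $c$ times.

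The expected number of such selections is $1/b$ times the expected number of unmatched rounds in completed blocks. This is at least $2c$ times the probability of completing all blocks. That probability is thus at most $1/2$, even against an adaptive teacher, and the expected number of starts is at most 2.

Each start uses at most $R=12cb=O(\ell c^{3/2}\log(n\ell))$ counterexamples. Processing them takes $O(g\ell R)$ membership queries. Computing matches takes $O((g+\ell R)\ell R)$ more. The total is $O(\ell^2R^2)$, as claimed. ∎

## D Evidence for Assumption 1

A statistic has *degree at most $t$* if it is a sum of functions that each depend on at most $t$ table entries $\pi_{ij}(s)$. The following bound excludes all tests that count small patterns. Such a bound does not prove hardness, and there are other problems for which it would be misleading [14].

**Proposition 1.** *Let $\delta=(1-2\alpha)/3$ and $\gamma>1+2\beta/\delta$. With probability $1-o(1)$ over the graph $E$, every statistic $f$ of degree at most $\nu^\delta$ satisfies*

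$$|\mathbb E_{\rm planted}f-\mathbb E_{\rm random}f|\le o(1)\sqrt{\operatorname{Var}_{\rm random}f}.$$

*Proof.* For a set $I$ of $t\le\nu^\delta$ left vertices, let

$$\operatorname{ex}(I)=\sum_j\max(0,\deg_I(j)-1),$$

where $\deg_I(j)$ counts the neighbours of $j$ in $I$. Put $p=\nu^{\alpha-1}$ and $\theta=\nu^\delta$. For large $\nu$ we have $tp\theta\le1/2$, and so

$$\mathbb E\,\theta^{\operatorname{ex}(I)}\le\Bigl(1+\sum_{i\ge2}(tp)^i\theta^{i-1}\Bigr)^{\nu}\le\exp(2\nu t^2p^2\theta)\le e^2 .$$

Thus $\operatorname{ex}(I)>2t/\delta$ has probability at most $e^2\nu^{-2t}$. By a union bound, with probability $1-o(1)$ every such $I$ has $\operatorname{ex}(I)\le2|I|/\delta$. Fix a graph with this property.

The characters of the table entries over $\mathbb Z_N$ are orthonormal under the random distribution. Take a nontrivial character whose support touches exactly the left vertices in $I$. Its planted expectation is zero unless two conditions hold: it uses a single label at each vertex of $I$, and its coefficients sum to zero at every right vertex. In that case the expectation is $A^{-|I|}$.

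For a given $I$ there are at most $A^{|I|}N^{\operatorname{ex}(I)}$ such characters. The squared planted expectations of all nontrivial characters of degree at most $\nu^\delta$ therefore sum to at most

$$\sum_{t\ge1}\bigl(\nu N^{2/\delta}/A\bigr)^t=o(1).$$

Expand $f$ in characters and apply the Cauchy–Schwarz inequality. ∎
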